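\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Simple Connectivity and the Completeness\\ of Topological Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topological separation asks whether two closures in an Alexandrov space meet.
We ask what the loops of this space mean. Consider a finite acyclic graph whose
latent vertices may carry the systems of any causal probabilistic theory. We
show that no-signalling and independence are its only constraints whenever the
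closure of every set of observed vertices has simply connected components. The
converse holds if every latent source has a private observer, or if the
closures of any two observed vertices have a connected or empty intersection.
In these cases, a single loop prevents the nonfanout inflation hierarchy from
terminating. As an application, three-party sources and two-party relays
reproduce, in a suitable theory, any no-signalling behavior on any number of
parties.
\end{abstract}

\section{Introduction}

De Lara, Chancelier and Heymann~\cite{DCH} attach an Alexandrov topology to a
directed graph and a set~$W$ of vertices. They show that d-separation amounts to
the disjointness of two closures. This criterion uses very little of the
topology. A finite Alexandrov space can have the weak homotopy type of any
finite polyhedron~\cite{McCord}, and one may wonder whether its loops have a
causal meaning too.

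We answer this question in the generalized Bayesian networks of Henson, Lal and
Pusey~\cite{HLP}. There, $W$ is the set of observed vertices, and the other
vertices exchange systems of an arbitrary probabilistic theory, which need not
be copyable. The edges that define the topology are exactly those that carry
such systems. Disjointness of closures yields two constraints that hold in every
theory, no-signalling and independence. We call topological separation
\emph{complete} when there is no other constraint.

It is known that completeness can fail. Three parties with pairwise sources
cannot agree on a random bit~\cite{HLP}. Nonfanout inflation~\cite{WSF} gives a
hierarchy of further constraints, studied for the triangle in~\cite{Gisin}.
Without intermediate latent vertices, agreement of $N$~parties requires a source
common to all of them~\cite{CWR}. However, intermediate latent vertices change
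the attainable correlations~\cite{CW}, and Centeno et al.~\cite{Coord} recently
built a theory in which four parties agree on a random bit without a common
cause. In our terms, the triangle is a circle, whereas the graph
of~\cite{Coord} is a two-dimensional sphere.

Our main result, Theorem~\ref{th:main}, shows that this difference is the
general explanation. For finite acyclic graphs, separation is complete as soon
as the closures of sets of observed vertices have no loop, a condition that can
be checked in polynomial time. Suppose moreover that every source has a private
observer, or that pairwise intersections of closures are connected or empty.
Then there is a dichotomy: either there is no loop and separation is complete,
or no finite order of inflation describes the realizable behaviors.
Theorem~\ref{th:dim2} shows that, when only observed vertices have settings,
every graph can be replaced by one of dimension two.
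Corollary~\ref{co:three} extends the example of~\cite{Coord} from one law on
four parties to all no-signalling behaviors on $N$~parties, with sources that
still reach only three parties.

We know of no earlier link between the fundamental group and theory-independent
constraints. Finite spaces have been applied to causality, for other purposes,
in~\cite{Mahadevan,GP}. With classical latent variables, the graphs without
inequality constraints are characterized in~\cite{Evans}. Our local conditions
recall the acyclicity condition of Vorob'ev~\cite{Vorobev}, but they constrain
triples rather than all cliques. We borrow three tools: inflation~\cite{WSF},
Shearer's hard-core law~\cite{Shearer}, and the monogamy of nonlocal
boxes~\cite{Barrett05}, which was applied to intermediate latent vertices
in~\cite{CW}.

Sect.~\ref{se:setting} sets up the topology, the theories and the gluings that
relate them. Sect.~\ref{se:main} contains the main results and their
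consequences. Appendix~\ref{ap:gluing} proves that gluings characterize
realizability, and Appendix~\ref{ap:tech} collects two technical proofs.

\section{Conditional topology, theories and gluings}
\label{se:setting}

We recall the topology in~\S\ref{ss:top} and the probabilistic framework
in~\S\ref{ss:beh}. In~\S\ref{ss:glu}, we express inflation by means of clopen
sets.

\subsection{Background on the conditional topology}
\label{ss:top}

Throughout, $(\V,\E)$ is a finite directed acyclic graph and $W\subset\V$ is a
nonempty set of \emph{observed} vertices. The other vertices are \emph{latent}.
Let $\E^W$ be the set of edges whose tail is not in~$W$. We write $u\le v$ if a
directed path in~$\E^W$, possibly of length zero, leads from $u$ to~$v$. The
closed sets of the \emph{conditional topology} of~\cite{DCH} are the lower sets
of this order. Thus the closure of $S\subset\V$ is
\[
  \cl S=\{u\in\V \mid u\le v \text{ for some } v\in S\},
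\]
and we write $\cl v$ for $\cl{\{v\}}$. Observed vertices are maximal. We assume
that $\V=\cl W$, since the remaining vertices cannot affect any observation.

A \emph{source} is a minimal latent vertex. A \emph{monitor} of a source~$s$ is
an observed vertex~$x$ with $\cl x=\{s,x\}$; this is the private observer of the
introduction.

A subset $K$ of $Y\subset\V$ is clopen in~$Y$ if and only if it is a union of
connected components of~$Y$. Equivalently,
\begin{equation}
  u\in K\iff v\in K \qquad\text{for all } u,v\in Y \text{ with } u\le v .
  \label{eq:clopen}
\end{equation}
The space $Y$ has the same homotopy and homology groups as its order
complex~$|Y|$, whose simplices are the chains of~$Y$~\cite{McCord}. For closed
sets, $|Y\cup Y'|=|Y|\cup|Y'|$ and $|Y\cap Y'|=|Y|\cap|Y'|$. The theorems of
Mayer--Vietoris and van Kampen therefore apply to unions of closed sets. Each
$|\cl v|$ is a cone, hence contractible.

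\subsection{Realizable and separated behaviors}
\label{ss:beh}

A \emph{theory} is a symmetric monoidal category in which parallel morphisms can
be combined with nonnegative coefficients. Composition and tensor product are
bilinear, and the endomorphisms of the unit object~$1$ are the nonnegative real
numbers. Each object~$A$ has a \emph{discarding} morphism $\top_A\colon A\to1$,
with $\top_{A\otimes B}=\top_A\otimes\top_B$ and $\top_1=\mathrm{id}_1$. A
\emph{test} from $A$ to~$B$ is a finite family $(f_o)_o$ of morphisms such that
$\top_B\circ\sum_o f_o=\top_A$. This is a causal operational-probabilistic
theory in the sense of~\cite{CDP,HLP}, closed under coarse-graining, mixing and
classical control. Our impossibility results do not use these closure
properties.

Choose nonempty finite sets $I_v$ of \emph{settings}, for $v\in\V$, and $O_w$ of
\emph{outcomes}, for $w\in W$. A singleton $I_v$ means that $v$ has no setting.
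A \emph{behavior} is a family $p(\cdot\mid i)$ of probability laws on
$\prod_{w}O_w$, indexed by $i\in\prod_vI_v$. Its marginal on $S\subset W$ is
denoted by~$p_S$.

\begin{definition}
A behavior $p$ is \emph{realizable} if it arises as follows in some theory.
Each edge of~$\E^W$ carries an object. For each vertex~$v$ and each setting
in~$I_v$, there is a test from the product of the incoming objects to the
product of the outgoing ones. This test has outcome set~$O_v$ if $v$ is
observed, and a single outcome otherwise. Composing the tests along~$\E^W$
gives~$p(o\mid i)$.

A behavior $p$ is \emph{separated} if, for all $S,S'\subset W$,
\begin{itemize}
\item[(S1)] $p_S(\cdot\mid i)$ depends only on the settings of the vertices
  in~$\cl S$;
\item[(S2)] $p_{S\cup S'}=p_S\otimes p_{S'}$ whenever
  $\cl S\cap\cl{S'}=\emptyset$.
\end{itemize}
\end{definition}

These are the no-signalling and independence conditions. To return to the
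graph~$(\V,\E)$, let $I_v$ be the product of the sets $O_u$ over the observed
parents~$u$ of~$v$. Let $i_v(o)$ list the outcomes of these parents, and put
\begin{equation}
  P(o)=p\bigl(o\mid i(o)\bigr).
  \label{eq:diag}
\end{equation}
The laws~\eqref{eq:diag} with $p$ realizable are the \emph{generalized Markov}
laws of \cite[Definition~13]{HLP}. The next statement, proved in
Appendix~\ref{ap:tech}, shows that (S1) and (S2) account for d-separation. For
realizable~$p$, it is due to~\cite{HLP}.

\begin{proposition}
\label{pr:dsep}
If $p$ is separated, then \eqref{eq:diag} is a probability law that satisfies
every conditional independence between observed vertices given by d-separation.
\end{proposition}

\subsection{Gluings}
\label{ss:glu}

We take several copies of the closures~$\cl w$ and identify parts of them.

\begin{definition}
A \emph{gluing} consists of a finite set~$J$ of \emph{copies}, a \emph{type}
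$w_j\in W$ for each $j\in J$, and sets
$K_{jk}=K_{kj}\subset\cl{w_j}\cap\cl{w_k}$ such that
\begin{itemize}
\item[(G1)] $K_{jk}$ is clopen in $\cl{w_j}\cap\cl{w_k}$;
\item[(G2)] $K_{jj}=\cl{w_j}$, and $K_{jk}=\emptyset$ if $j\ne k$ and $w_j=w_k$;
\item[(G3)] $K_{jk}\cap K_{kl}\subset K_{jl}$ for all $j,k,l\in J$.
\end{itemize}
It is \emph{connected} if the graph on~$J$ that joins $j$ and $k$ when
$K_{jk}\neq\emptyset$ is connected. It is \emph{standard on~$S$} if its types
are distinct and form the set~$S$, and $K_{jk}=\cl{w_j}\cap\cl{w_k}$ for
all~$j,k$.
\end{definition}

Every subset of~$J$ is again a gluing. On the pairs $(j,v)$ with
$v\in\cl{w_j}$, declare $(j,v)$ and $(k,v)$ equivalent when $v\in K_{jk}$. This
is an equivalence relation by (G2) and~(G3), and we denote its classes
by~$[j,v]$. A \emph{setting of~$J$} assigns an element of~$I_v$ to each
class~$[j,v]$.

\begin{definition}
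Let $L\in\mathbb N\cup\{\infty\}$. A behavior $p$ \emph{passes order~$L$} if
there are probability laws $q_J(\cdot\mid i)$ on $\prod_{j\in J}O_{w_j}$, one for
each gluing~$J$ with at most $L$ copies and each setting~$i$ of~$J$, that are
invariant under renaming of copies and satisfy:
\begin{itemize}
\item[(Q1)] the marginal of $q_J$ on $J'\subset J$ is $q_{J'}$, taken at the
  restricted setting;
\item[(Q2)] $q_J=q_{J'}\otimes q_{J''}$ if $J=J'\sqcup J''$ and
  $K_{jk}=\emptyset$ for all $j\in J'$, $k\in J''$;
\item[(Q3)] if $J$ is standard on~$S$, then
  $q_J(\cdot\mid i)=p_S(\cdot\mid i')$ for every $i'$ that agrees with $i$
  on~$\cl S$.
\end{itemize}
\end{definition}

This is the nonfanout inflation hierarchy, graded by the number of observed
copies. A behavior that passes an order $L\ge|W|$ is separated, by (Q2)
and~(Q3).

\begin{lemma}
\label{le:gluing}
A behavior is realizable if and only if it passes order~$\infty$.
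\end{lemma}

Necessity is the inflation argument of~\cite{WSF}. Sufficiency is obtained by
building a theory to order, as is done in~\cite{Coord} for one example. We use
the lemma as a tool and claim no novelty for it. A full proof is given in
Appendix~\ref{ap:gluing}. It also explains~(G1): the set $K_{jk}$ is closed
because each input is fed by a single wire, and it is open because no output can
be copied.

\section{Simple connectivity and completeness}
\label{se:main}

The main theorem is stated and proved in~\S\ref{ss:thm}, apart from two
constructions that are postponed to~\S\ref{ss:loops}. In~\S\ref{ss:dim2}, we
reduce graphs to dimension two.

\subsection{Characterization of completeness}
\label{ss:thm}

The \emph{intersection graph} has vertex set~$W$, and joins distinct $a,b$ when
$\cl a\cap\cl b\ne\emptyset$. Consider the following local conditions, each of
which can be checked in polynomial time.
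\begin{itemize}
\item[(L1)] For all $a,b\in W$, the set $\cl a\cap\cl b$ is connected or empty.
\item[(L2)] If $a,b,d\in W$ form a triangle of the intersection graph, then
  $\cl a\cap\cl b\cap\cl d\ne\emptyset$.
\item[(L3)] The intersection graph is chordal, that is, it has no induced cycle
  of length four or more.
\end{itemize}

\begin{theorem}
\label{th:main}
Let $(\V,\E)$ be a finite directed acyclic graph with observed set~$W$. The
following statements are equivalent.
\begin{enumerate}
\item\label{it:pi} For every $S\subset W$, each component of $\cl S$ is simply
  connected.
\item\label{it:H} For every $S\subset W$, we have $H_1(\cl S;\mathbb Z)=0$.
\item\label{it:rigid} Every connected gluing is standard.
\item\label{it:local} Conditions {\rm(L1), (L2)} and {\rm(L3)} hold.
\end{enumerate}
They imply the next two statements, in which the sets of settings and outcomes
are arbitrary.
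\begin{enumerate}
\setcounter{enumi}{4}
\item\label{it:complete} Every separated behavior is realizable.
\item\label{it:finite} There is a finite $L$ such that every separated behavior
  that passes order~$L$ is realizable.
\end{enumerate}
Conversely, Item~\ref{it:finite} always implies {\rm(L2)} and {\rm(L3)}. If
every source has a monitor, or if {\rm(L1)} holds, then all six statements are
equivalent.
\end{theorem}

When Item~\ref{it:pi} holds, we call the graph \emph{hereditarily simply
connected}.

The proof uses the following gluing. A \emph{hole} is a cyclic sequence
$(a_r)_{r\in\mathbb Z/n}$ of $n\ge3$ distinct observed vertices such that
\[
  \cl{a_r}\cap\cl{a_{r+1}}\neq\emptyset
  \quad\text{and}\quad
  \cl{a_{r-1}}\cap\cl{a_r}\cap\cl{a_{r+1}}=\emptyset
  \qquad\text{for all } r .
\]
A triangle that violates (L2) is a hole, and so is an induced cycle that
violates~(L3). The \emph{unrolling of length~$m$} of a hole has copies
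$1,\dots,m$, where $r$ has type $a_{r \bmod n}$. We put
$K_{r,r+1}=\cl{a_r}\cap\cl{a_{r+1}}$, and $K_{jk}=\emptyset$ when
$|j-k|\ge2$. This is a gluing, because $K_{jk}\cap K_{kl}$ is empty for
distinct $j,k,l$.

\begin{proof}[Proof of Theorem~\ref{th:main}]\quad

\noindent$\bullet$ (Item~\ref{it:pi} $\Rightarrow$ Item~\ref{it:H}). The first
homology group of a connected complex is the abelianization of its fundamental
group.

\medskip\noindent$\bullet$ (Item~\ref{it:H} $\Rightarrow$ Item~\ref{it:rigid}).
We argue by induction on the number of copies, the case of one copy being clear.
Let $J$ be connected with $|J|\ge2$. Choose $k\in J$ such that
$J'=J\setminus\{k\}$ is connected, for instance a leaf of a spanning tree. By
induction, $J'$ is standard on some set~$S$, and $\cl S$ is connected. Put
\[
  Y=\cl S\cap\cl{w_k},\qquad K=\bigcup_{j\in J'}K_{jk}\subset Y .
\]
The set $K$ is nonempty since $J$ is connected. We first show that
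\begin{equation}
  K\cap\cl{w_j}=K_{jk}\qquad\text{for all } j\in J'.
  \label{eq:trace}
\end{equation}
Let $v\in K_{lk}\cap\cl{w_j}$ with $l\in J'$. As $J'$ is standard, we have
$v\in K_{jl}$, and hence $v\in K_{jk}$ by~(G3). The other inclusion is clear.

Next, $K$ is clopen in~$Y$. Indeed, let $u\le v$ in~$Y$, and choose $j\in J'$
with $v\in\cl{w_j}$. Both $u$ and $v$ lie in $\cl{w_j}\cap\cl{w_k}$. By
\eqref{eq:trace} and~(G1), either both belong to~$K$ or neither does.

Finally, $Y$ is connected. This follows from the exact Mayer--Vietoris sequence
\[
  H_1\bigl(\cl{S\cup\{w_k\}}\bigr)\longrightarrow\widetilde H_0(Y)
  \longrightarrow\widetilde H_0(\cl S)\oplus\widetilde H_0(\cl{w_k}),
\]
whose outer terms vanish. Thus $K=Y$, and \eqref{eq:trace} gives
$K_{jk}=\cl{w_j}\cap\cl{w_k}$ for every $j\in J'$. By~(G2), this also forces
$w_j\ne w_k$. Hence $J$ is standard.

\medskip\noindent$\bullet$ (Item~\ref{it:rigid} $\Rightarrow$
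Item~\ref{it:local}). If $\cl a\cap\cl b$ is disconnected, glue one copy of~$a$
and one copy of~$b$ along a single component. If (L2) or (L3) fails, take the
unrolling of length $n+1$ of a hole with $n$ vertices. In both cases we get a
connected gluing that is not standard.

\medskip\noindent$\bullet$ (Item~\ref{it:local} $\Rightarrow$ Item~\ref{it:pi}).
We argue by induction on~$|S|$. The intersection graph restricted to a
nonempty~$S$ is chordal, so it has a vertex~$w$ whose neighbors are pairwise
adjacent~\cite{Dirac}. Let $S'=S\setminus\{w\}$. The set $Y=\cl w\cap\cl{S'}$ is
the union of the sets $\cl w\cap\cl a$ over the neighbors $a\in S'$ of~$w$.
These sets are connected by~(L1), and any two of them meet by~(L2). So $Y$ is
empty or connected.

If $Y$ is empty, then $\cl w$ is a new, contractible component. Otherwise, $\cl
w$ meets exactly one component~$F$ of~$\cl{S'}$, along~$Y$. By induction $F$ is
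simply connected, and so is $F\cup\cl w$ by van Kampen's theorem. The other
components are unchanged.

\medskip\noindent$\bullet$ (Item~\ref{it:rigid} $\Rightarrow$
Item~\ref{it:complete}). Let $p$ be separated. Each connected component of a
gluing~$J$ is standard on some set~$S$, and its setting is an element of
$\prod_{v\in\cl S}I_v$. By~(S1), this setting determines a law~$p_S$. Let $q_J$
be the product of these laws over the components. Then (Q2) holds by
construction.

If $J$ is standard on~$S$, its components are standard on sets with pairwise
disjoint closures. So (S2) gives $q_J=p_S$, which is~(Q3). It suffices to
check (Q1) when $J$ is connected. Then $J$ and $J'$ are standard on sets
$S\supset S'$, and (Q1) says that $p_{S'}$ is a marginal of~$p_S$. Hence $p$
passes order~$\infty$, and Lemma~\ref{le:gluing} shows that it is realizable.

\medskip\noindent$\bullet$ (Remaining implications). Item~\ref{it:complete}
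clearly implies Item~\ref{it:finite}. By Lemma~\ref{le:hole} below,
Item~\ref{it:finite} excludes holes, and so implies (L2) and~(L3). By
Lemma~\ref{le:strip} below, it implies (L1) when every source has a monitor.
\end{proof}

The converse needs some assumption. Let two sources both point to two observed
vertices, with no other vertex. The space is a circle, yet every separated
behavior is realizable in the theory of no-signalling boxes~\cite{Barrett07}.
Indeed, both sources can forward their settings, and one of them can supply a
box for each pair of source settings. The next corollary says that such a loop
becomes visible once monitors are added.

\begin{corollary}
\label{co:monitor}
For each source~$s$, add to the graph a new observed vertex whose only parent
is~$s$. The original graph is hereditarily simply connected if and only if every
separated behavior of the enlarged graph is realizable.
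\end{corollary}

\begin{proof}
The closure of the new monitor of~$s$ meets any other~$\cl w$ in $\{s\}$ or not
at all, and the closures of all its neighbors contain~$s$. So it lies in no
violation of (L1), (L2) or~(L3), and these conditions hold in one graph if and
only if they hold in the other. Now apply Theorem~\ref{th:main} to the enlarged
graph.
\end{proof}

\begin{corollary}
\label{co:markov}
\begin{enumerate}
\item In a hereditarily simply connected graph, the generalized Markov laws are
  exactly the laws~\eqref{eq:diag} with $p$ separated. For given outcome sets,
  they form a semialgebraic set.
\item Suppose that no observed vertex has a child and that {\rm(L1)} holds. Then
  every law on finite outcome sets that satisfies the d-separations between
  observed vertices is generalized Markov if and only if the graph is
  hereditarily simply connected.
\end{enumerate}
\end{corollary}

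\begin{proof}
Realizable behaviors are separated, so the first assertion follows from
Theorem~\ref{th:main} and the Tarski--Seidenberg theorem. In the second there
are no settings. Two sets with disjoint closures are d-separated by the empty
set. With Proposition~\ref{pr:dsep}, this shows that a law satisfies the
d-separations if and only if it is separated. We conclude by
Theorem~\ref{th:main} and Lemma~\ref{le:hole}, whose counterexample has no
settings.
\end{proof}

\subsection{Behaviors obstructed by a loop}
\label{ss:loops}

Both postponed lemmas use the same mechanism. Going many times around a loop
produces a long path, on which the behavior forces a random independent set of
too high a density.

For a finite undirected graph~$H$, a set of vertices is \emph{independent} if it
contains no edge. Put $Z_H(t)=\sum_U(-t)^{|U|}$, where $U$ ranges over the
independent sets, and write $Z_m$ when $H$ is the path with $m$~vertices. The
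following facts are classical~\cite{Shearer,SS}; they are proved in
Appendix~\ref{ap:tech}.

\begin{lemma}
\label{le:shearer}
For every finite~$L$, there is $t\in(1/4,1)$ with the following properties.
\begin{enumerate}
\item For every graph $H$ with at most $L$ vertices and maximum degree at most
  two, there is a unique law~$\mu_H$ of a random set~$B$ of vertices such that,
  for all~$U$,
  \begin{equation}
    \mu_H(B\supset U)=t^{|U|}\,\ind{U\text{ is independent in }H}.
    \label{eq:shearer}
  \end{equation}
\item There is $m$ such that $Z_m(t)<0$.
\end{enumerate}
\end{lemma}

In the next two proofs, we may assume that $L\ge|W|$, and $t$ is given by
Lemma~\ref{le:shearer}. Sets of settings and outcomes that are not mentioned are
singletons. We construct laws $q_J$ that satisfy (Q1) and~(Q2), and we define
$p$ as the law of the standard gluing on~$W$. Then (Q3) follows from~(Q1), so
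that $p$ passes order~$L$ and is separated.

\begin{lemma}
\label{le:hole}
If the graph has a hole then, for every finite~$L$, there is a separated
behavior without settings that passes order~$L$ and is not realizable.
\end{lemma}

\begin{proof}
Give the vertices $a_r$ of the hole outcomes in $\{0,1\}$, and choose points
$z_r\in\cl{a_r}\cap\cl{a_{r+1}}$.

First, let $J$ be a gluing with at most $L$ copies. Define a graph~$H$ on the
copies whose type lies in the hole: a copy~$j$ of~$a_r$ is adjacent to a
copy~$k$ of~$a_{r+1}$ when $z_r\in K_{jk}$. If $j$ had two neighbors $k\ne l$ of
the same type, then $K_{kl}$ would be nonempty by~(G3), contrary to~(G2). So
$H$ has maximum degree at most two. Under~$q_J$, let the set~$B$ of copies with
outcome~$1$ have law~$\mu_H$. Formula~\eqref{eq:shearer} is preserved by passing
to induced subgraphs, and it factorizes over parts with no edge between them.
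This gives (Q1) and~(Q2). In the resulting behavior~$p$, each $a_r$ has
outcome~$1$ with probability~$t$, and $a_r,a_{r+1}$ never both have outcome~$1$.

Second, suppose that $p$ is realizable. Lemma~\ref{le:gluing} provides laws on
all gluings; consider the unrolling of length~$m$. Two consecutive copies form a
standard gluing, so they never both lie in~$B$. A set~$U$ without consecutive
copies lies in~$B$ with probability~$t^{|U|}$, by (Q1)--(Q3). By
inclusion--exclusion, the event $B=\emptyset$ has probability~$Z_m(t)$. This is
negative for some~$m$, a contradiction.
\end{proof}

\begin{lemma}
\label{le:strip}
Let $a,b\in W$. Suppose that two distinct components $D,D'$ of $\cl a\cap\cl b$
contain sources $s\in D$ and $s'\in D'$ that have monitors $x$ and~$y$. Then,
for every finite~$L$, there is a separated behavior that passes order~$L$ and is
not realizable.
\end{lemma}

For $a\neq b$, each component of $\cl a\cap\cl b$ is a closed set of latent
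vertices, and so contains a source. The lemma therefore applies whenever (L1)
fails and all sources have monitors.

\begin{proof}
The vertices $a,b,x,y$ are distinct, because $\cl a$ and $\cl b$ contain both
$s$ and~$s'$. Give these four vertices outcomes in $\{0,1\}$, and give $x$
and~$y$ settings in $\{0,1\}$. The proof has three steps.

\medskip
\emph{Step 1: the behavior.} Let $J$ be a gluing with at most $L$ copies. Call
the copies of $a$ and~$b$ \emph{links}, and call the classes $[j,s]$ and
$[j,s']$ \emph{sites}. A link~$j$ has two ends, $[j,s]$ and $[j,s']$. A copy
of~$x$ or~$y$ sits on one site, which we then call \emph{monitored}. By~(G2), a
site is an end of at most two links and carries at most one monitor. Let $H$ be
the graph on the links in which two links are adjacent when they share an end.
Its maximum degree is at most two.

Give each site~$\sigma$ an independent uniform bit~$\xi_\sigma$. Let $i_\sigma$
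be the setting of its monitor, or $0$ if it has none. Each monitor outputs the
bit of its site. A link with ends $\sigma,\sigma'$ \emph{wins} if
\[
  \xi_\sigma\oplus\xi_{\sigma'}=i_\sigma\,i_{\sigma'} .
\]
Given the bits, draw the set~$B$ of links with outcome~$1$ from $\mu_{H'}$,
where $H'$ is the subgraph of~$H$ induced by the winning links. This
defines~$q_J$.

Let $M$ be the number of monitors in~$J$, and let $\xi$ list their outcomes. The
links of an independent set have disjoint ends. Averaging over the bits of the
unmonitored sites thus gives, for every set~$U$ of links,
\begin{equation}
  q_J(\xi,\ B\supset U\mid i)
  =2^{-M}\,\ind{U\text{ is independent in }H}\prod_{j\in U}t\,g_j .
  \label{eq:strip}
\end{equation}
Here $g_j=\ind{j\text{ wins}}$ if both ends of~$j$ are monitored, and $g_j=1/2$
otherwise. By inclusion--exclusion, \eqref{eq:strip} determines~$q_J$.

Ignoring a link amounts to considering only the sets~$U$ that avoid it.
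Ignoring a monitor amounts to summing over its outcome. This affects at most one
factor~$g_j$, whose average is~$1/2$ whatever the settings. In both cases we
obtain \eqref{eq:strip} for the smaller gluing, which proves~(Q1). Copies with
$K_{jk}=\emptyset$ share no site, so \eqref{eq:strip} also gives~(Q2).

In the resulting behavior~$p$, the outcomes of $x$ and~$y$ are uniform.
Moreover, for $w\in\{a,b\}$,
\begin{equation}
  p(o_x=\xi,\ o_w=1,\ o_y=\xi'\mid i)
  =\tfrac t4\,\ind{\xi\oplus\xi'=i_x\,i_y}.
  \label{eq:box}
\end{equation}

\medskip
\emph{Step 2: a long strip.} Take links $e_1,\dots,e_m$, of types $a$ and~$b$
alternately, and monitors $h_0,\dots,h_m$. For even~$r$, let $h_r$ have
type~$x$ and put $(D_r,s_r)=(D,s)$. For odd~$r$, let $h_r$ have type~$y$ and put
$(D_r,s_r)=(D',s')$. Whenever the copies involved exist, set
\[
  K_{e_re_{r+1}}=D_r,\qquad K_{h_re_r}=K_{h_re_{r+1}}=\{s_r\}.
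\]
All other sets $K_{jk}$ with $j\ne k$ are empty.

Conditions (G1) and (G2) are clear. To check (G3), let $j,k,l$ be distinct with
$K_{jk}$ and $K_{kl}$ nonempty. Each of the two pairs lies in a block
$\{e_r,h_r,e_{r+1}\}$. If the two blocks differ, they are consecutive, and
$K_{jk}\cap K_{kl}\subset D\cap D'=\emptyset$. If they coincide, then
$K_{jk}\cap K_{kl}=\{s_r\}\subset K_{jl}$. So we have a gluing, in which each
triple $\{h_{r-1},e_r,h_r\}$ is standard.

\medskip
\emph{Step 3: the contradiction.} Suppose that $p$ is realizable, and consider
the law that Lemma~\ref{le:gluing} provides on the strip. Let $i_r$ and $\xi_r$
be the setting and the outcome of~$h_r$. Let $F$ be the event that $e_r$ and
$e_{r+1}$ both lie in~$B$. By~(Q1), its probability does not depend on the
settings.

Take $i_{r-1}=0$ and $i_{r+1}=1$. Applying \eqref{eq:box} to both links, we find
that $\xi_{r-1}\oplus\xi_{r+1}=i_r$ almost surely on~$F$. But, by~(Q1), the
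joint law of the outcomes of $h_{r-1},e_r,e_{r+1},h_{r+1}$ does not depend
on~$i_r$. Taking $i_r=0$ and then $i_r=1$ shows that $F$ has probability zero.

Now put all settings equal to~$0$, and let $U$ be a set of links no two of which
are consecutive. Consider the gluing formed by $U$ and all the monitors. Its
components are $|U|$ standard triples and $m+1-2|U|$ single monitors. By
(Q1)--(Q3) and~\eqref{eq:box}, the event that all $\xi_r$ vanish and
$B\supset U$ has probability $2^{-(m+1)}t^{|U|}$. By inclusion--exclusion, the
event that all $\xi_r$ vanish and $B=\emptyset$ has probability
$2^{-(m+1)}Z_m(t)$. This is negative for some~$m$, a contradiction.
\end{proof}

\subsection{Reduction to dimension two}
\label{ss:dim2}

In Theorem~\ref{th:main}, the higher homotopy groups play no role. We now show
that, even in the presence of loops, only a two-dimensional part of the topology
matters, provided that latent vertices have no settings.

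For distinct $a,b\in W$, let $\Pi_{ab}=\Pi_{ba}$ be the set of components of
$\cl a\cap\cl b$. For distinct $a,b,d\in W$, let
\[
  \Pi_{abd}=\bigl\{(c,c',c'')\in\Pi_{ab}\times\Pi_{bd}\times\Pi_{ad}
  \bigm| c\cap c'\cap c''\ne\emptyset\bigr\}.
\]
These sets are the edges and triangles of a two-dimensional complex on~$W$, a
variant of the multinerve of~\cite{CGG}. We turn this complex into a
\emph{reduced graph} with observed set~$W$. For each unordered pair $\{a,b\}$
and each element of~$\Pi_{ab}$, it has a latent vertex with children $a$
and~$b$. For each unordered triple $\{a,b,d\}$ and each element of~$\Pi_{abd}$,
it has a latent vertex whose children are the three corresponding vertices.

\begin{theorem}
\label{th:dim2}
Consider behaviors in which only observed vertices have settings. Such a
behavior is realizable in $(\V,\E)$ if and only if it is realizable in the
reduced graph. In the reduced graph, no four observed vertices have a common
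ancestor, and no directed path contains more than two latent vertices.
\end{theorem}

\begin{proof}
We first describe gluings in terms of the sets $\Pi_{ab}$ and~$\Pi_{abd}$. By
(G1) and~(G2), a gluing is specified by its types and by a subset
$\kappa_{jk}\subset\Pi_{w_jw_k}$ for each pair of copies with different types.
Condition (G3) is automatic if two of $j,k,l$ coincide, or if
$w_k\in\{w_j,w_l\}$. Two cases remain.
\begin{itemize}
\item If $w_j=w_l\ne w_k$, it says that $\kappa_{jk}\cap\kappa_{kl}=\emptyset$.
\item If the three types are distinct, it says that $c''\in\kappa_{jl}$ whenever
  $(c,c',c'')\in\Pi_{w_jw_kw_l}$, $c\in\kappa_{jk}$ and $c'\in\kappa_{kl}$.
\end{itemize}

Now compute these sets in the reduced graph. There, $\cl a\cap\cl b$ consists of
the vertices given by~$\Pi_{ab}$ and the vertices given by the
sets~$\Pi_{abd}$. Each vertex of the second kind lies below exactly one vertex
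of the first kind, and there is no other strict order relation in this set. So
its components correspond to the elements of~$\Pi_{ab}$. Three components have a
common point exactly when they come from an element of~$\Pi_{abd}$.

The gluings of the two graphs are therefore in bijection. The bijection
preserves types, restrictions, the relation $K_{jk}=\emptyset$ and standard
gluings. It also preserves settings, since these are attached to observed copies
only. We conclude by Lemma~\ref{le:gluing}. The last assertion is clear from the
construction.
\end{proof}

\begin{corollary}
\label{co:three}
Let $N\ge3$. Take $N$ observed vertices, a latent relay for each pair, pointing
to the members of the pair, and a source for each triple, pointing to the three
relays of the triple. Every no-signalling behavior of the $N$ parties is
realizable in this graph. By contrast, if no three of the closures $\cl w$ have
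a common point in a graph with $N$ observed vertices, then some law is not
realizable in it.
\end{corollary}

\begin{proof}
The relay of $\{a,b\}$ is the greatest element of $\cl a\cap\cl b$, which
gives~(L1). The sources give~(L2), and the intersection graph is complete. Since
all closures meet, (S2) is void, and no-signalling behaviors are separated. So
Theorem~\ref{th:main} applies. In the second assertion, either two closures are
disjoint and (S2) excludes a shared random bit, or any three observed vertices
form a hole and Lemma~\ref{le:hole} applies.
\end{proof}

For $N=4$, this graph is the two-layer tetrahedron of~\cite{Coord}. The
corollary shows that no experiment with local settings can certify a cause
common to four or more parties, if relays and all causal theories are allowed.
This is specific to the theory-independent setting: in quantum theory, perfect
agreement of $N$~parties does require a cause common to all of
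them~\cite{Coord}.

\section{Conclusion}

Disjointness of closures in the conditional topology gives the equality
constraints (S1) and~(S2). We have shown that, on a finite acyclic graph, any
further theory-independent constraint requires a loop in the closure of a set of
observed vertices. When sources have monitors, every such loop leads to
constraints that no finite order of inflation exhausts.

Two cases are not covered. If (L1) fails and some sources have no monitor,
simple connectivity is still sufficient for completeness, and (L2) and (L3) are
still necessary, but we give no exact criterion. We have also left aside the
cyclic and infinite graphs of~\cite{DCH}, for which realizability would first
have to be defined.

\appendix

\section{Proof of the gluing lemma}
\label{ap:gluing}

A \emph{circuit} is a finite directed graph~$C$ with a graph homomorphism
$\varphi\colon C\to(\V,\E^W)$ such that, for every node~$c$ of~$C$:
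\begin{itemize}
\item each edge of~$\E^W$ entering $\varphi(c)$ has exactly one lift
  entering~$c$;
\item each edge of~$\E^W$ leaving $\varphi(c)$ has at most one lift leaving~$c$.
\end{itemize}
Circuits are acyclic, and $(\V,\E^W)$ is a circuit. We consider families of
laws~$\pi_C$ on the outcomes of the nodes above~$W$, given a setting at each
node. Such a family is called \emph{consistent with~$p$} if it is invariant
under isomorphisms and satisfies:
\begin{itemize}
\item[(C1)] deleting a childless node amounts to summing over its outcome, if it
  has one, whatever its setting;
\item[(C2)] the law of a disjoint union is the product of the laws;
\item[(C3)] the law of $(\V,\E^W)$ is~$p$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{le:gluing}]\quad

\noindent$\bullet$ (Necessity). Let $p$ be realizable. In any circuit, place at
each node a copy of the corresponding test, and discard the unused outputs. This
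defines laws~$\pi_C$. They satisfy (C1) by the definition of a test, (C2) because
scalars multiply, and (C3) by assumption.

Given a gluing~$J$, take the classes $[j,v]$ as nodes. Draw an edge
$[j,u]\to[j,v]$ for each edge $u\to v$ of~$\E^W$ with $v\in\cl{w_j}$. If
$[j,v]=[k,v]$, then $[j,u]=[k,u]$ by~\eqref{eq:clopen}, so incoming lifts are
unique. If $[j,u]=[k,u]$ and $v\in\cl{w_j}\cap\cl{w_k}$, then $[j,v]=[k,v]$
by~\eqref{eq:clopen}, so outgoing lifts are unique. We thus have a circuit. Its
nodes above~$W$ are the classes $[j,w_j]$, which are distinct by~(G2). Let $q_J$
be its law.

The circuit of $J'\subset J$ is obtained from that of~$J$ by successive
deletions of childless nodes, which gives~(Q1). Condition (Q2) follows
from~(C2). The circuit of the standard gluing on~$S$ is $\cl S$, so (Q3) follows
from (C1) and~(C3).

\medskip\noindent$\bullet$ (Sufficiency). Let laws $q_J$ be given for all
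gluings. We first build a consistent family, and then a theory.

Let $C$ be a circuit. A node~$j$ above~$W$ is \emph{regular} if $\varphi$ is
injective on the set of its ancestors, $j$ included. Since incoming edges lift,
$\varphi$ then maps this set bijectively onto $\cl{w_j}$, where
$w_j=\varphi(j)$. The inverse map~$\sigma_j$ sends edges to edges. For regular
nodes $j,k$, put
\[
  K_{jk}=\{v\in\cl{w_j}\cap\cl{w_k}\mid\sigma_j(v)=\sigma_k(v)\}.
\]
Condition (G3) is clear. Consider an edge $u\to v$ of~$\E^W$ inside
$\cl{w_j}\cap\cl{w_k}$. Uniqueness of incoming lifts shows that $v\in K_{jk}$
implies $u\in K_{jk}$, and uniqueness of outgoing lifts gives the converse. As
the intersection is closed, this proves~(G1). If $w_j=w_k$ and $K_{jk}$ is
nonempty, then $K_{jk}=\cl{w_j}$ by connectedness, so that
$j=\sigma_j(w_j)=\sigma_k(w_k)=k$. This proves~(G2). The regular nodes therefore
form a gluing~$J$, which inherits a setting from~$C$.

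Under~$\pi_C$, let the regular nodes have law~$q_J$, and let every other node
above~$W$ output a fixed element of its outcome set. Regularity and the
maps~$\sigma_j$ depend only on ancestors. Hence (C1), (C2) and (C3) follow from
(Q1), (Q2) and (Q3).

Now take the free symmetric monoidal category on the following generators. There
is an object for each edge $e\in\E^W$, with a morphism $\top_e$ to the unit. For
each vertex~$v$, setting~$i$ and outcome~$o$, there is a morphism $f_{v,i,o}$
from the product of the edges entering~$v$ to the product of the edges
leaving~$v$. For latent~$v$, the index~$o$ takes a single value. The morphisms of
this category are the acyclic string diagrams on the generators, up to
isomorphism~\cite{JS}. A closed diagram is thus a circuit~$C$ with a setting at
each node and an outcome at each node above~$W$, its unused outputs being capped
by the~$\top_e$. Let $\mathrm{ev}$ assign to it the $\pi_C$-probability of these
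outcomes, with value~$1$ on the empty diagram.

Allow finite nonnegative linear combinations of diagrams, and extend
$\mathrm{ev}$ linearly. Identify two morphisms $f,g\colon A\to B$ when
\[
  \mathrm{ev}\bigl(\beta\circ(f\otimes\mathrm{id}_R)\circ\alpha\bigr)
  =\mathrm{ev}\bigl(\beta\circ(g\otimes\mathrm{id}_R)\circ\alpha\bigr)
\]
for all objects~$R$ and all $\alpha\colon1\to A\otimes R$ and
$\beta\colon B\otimes R\to1$. Any morphism composed or tensored with $f$ and~$g$
can be absorbed into $\alpha$ and~$\beta$. So this identification is compatible
with linear combinations, composition and tensor product.

By~(C2), a closed morphism~$f$ is identified with $\mathrm{ev}(f)$ times the
empty diagram, and different multiples of the empty diagram remain different.
The scalars of the quotient are therefore the nonnegative real numbers. With
products of the~$\top_e$ as discarding morphisms, the quotient is a theory.

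Finally, insert $\top\circ\sum_of_{v,i,o}$ in a closed diagram. We obtain a
circuit with a childless node whose outcome is summed over. Inserting $\top$
instead gives the same circuit with this node deleted. By~(C1), the two
morphisms are identified, so $(f_{v,i,o})_o$ is a test. By~(C3), these tests
realize~$p$.
\end{proof}

\section{Technical proofs}
\label{ap:tech}

\begin{proof}[Proof of Proposition~\ref{pr:dsep}]
Call $A\subset\V$ \emph{ancestral} if it contains the $\E$-parents of its
elements. We claim that the marginal of~$P$ on $A\cap W$ is then
$p_{A\cap W}(o\mid i(o))$. By~(S1), this expression involves only the outcomes
in $A\cap W$. The claim holds for $A=\V$. If it holds for~$A$, and $v\in A$ has
no child in~$A$, then no setting in~$A$ involves an outcome of~$v$. Summing over
this outcome, if there is one, gives the claim for $A\setminus\{v\}$. Every
ancestral set is reached in this way, and $A=\emptyset$ shows that $P$ has total
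mass one.

Let $\Gamma,\Lambda,Z\subset W$ be disjoint, with $\Gamma$ and $\Lambda$
d-separated by~$Z$. We use the characterization of~\cite[\S3]{DCH}: there is a
splitting $Z=Z_\Gamma\sqcup Z_\Lambda$ such that $\Gamma\cup Z_\Gamma$ and
$\Lambda\cup Z_\Lambda$ have disjoint closures $F$ and~$F'$ in the topology
defined by~$\E^Z$. Every parent of a vertex of~$F$ lies in $F\cup Z$, and
likewise for~$F'$. So $F\cup F'$ is ancestral.

Put $S=F\cap W$ and $S'=F'\cap W$. Since $\E^W\subset\E^Z$, we have
$\cl S\subset F$ and $\cl{S'}\subset F'$. By the claim and~(S2), the marginal
of~$P$ on $S\cup S'$ is
\[
  p_S\bigl(o\mid i(o)\bigr)\;p_{S'}\bigl(o\mid i(o)\bigr).
\]
By~(S1), the first factor involves only the outcomes in $S\cup Z$, and the
second only those in $S'\cup Z$. Hence the outcomes in $\Gamma\subset S$ and in
$\Lambda\subset S'$ are independent given those in~$Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:shearer}]
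We have $Z_0=1$, $Z_1=1-t$ and $Z_m=Z_{m-1}-tZ_{m-2}$. It follows that
$Z_m(1/4)=(m+2)/2^{m+1}>0$. For the cycle with $m\ge3$ vertices,
$Z_H=Z_{m-1}-tZ_{m-3}$, which equals $2^{1-m}>0$ at $t=1/4$. Moreover, $Z_H$ is
multiplicative over components. By continuity, there is $t\in(1/4,1)$ such that
$Z_H(t)>0$ for each of the finitely many graphs with at most $L$ vertices and
maximum degree at most two.

By inclusion--exclusion, \eqref{eq:shearer} determines a unique signed measure
of total mass one. It vanishes on the sets that are not independent. It gives an
independent set~$U$ the mass $t^{|U|}Z_{H'}(t)>0$, where $H'$ is obtained by
deleting $U$ and its neighbors. This proves the first assertion.

For the second, write $t=1/(4\cos^2\theta)$ with $0<\theta<\pi/3$. The
recurrence gives
\[
  Z_m(t)=\frac{\sin\bigl((m+2)\theta\bigr)}{(2\cos\theta)^{m+1}\sin\theta}.
\]
This is negative for the least $m$ such that $(m+2)\theta>\pi$.
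\end{proof}

\end{document}
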